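\documentclass{article}
\usepackage{amsmath,amssymb}

\title{A Short Proof that Intuitionistic Epistemic Logic\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent{\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}
\def\To{\Rightarrow}
\def\set{\mathit{set}}
\newcommand{\IEL}{\ensuremath{\mathsf{IEL}}}
\newcommand{\Gm}{\ensuremath{\mathsf{IEL}_{\mathsf G}^-}}
\newcommand{\Gz}{\ensuremath{\mathsf{IEL}_{\mathsf G}^0}}
\newcommand{\Gl}{\ensuremath{\mathsf{IEL}_{\mathsf G}}}
\newcommand{\Gp}{\ensuremath{\mathsf{IEL}_{\mathsf G}'}}
\newcommand{\PS}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Sfour}{\ensuremath{\mathsf{S4}}}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski and A.~Yatmanov proved that the intuitionistic epistemic logic \IEL\ has a
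cut-free sequent formulation and is \PS-complete. We give a short proof of both results
that covers the Hilbert system and all four of their sequent calculi. A countermodel
obtained from underivable sequents of least size shows directly that their
contraction-free calculus is complete, and proof search in polynomial space follows. No
inversion lemma, contraction lemma or reduction of cuts is needed. We also reduce \IEL\
to classical \Sfour\ by a translation of linear size with one extra variable.
\end{abstract}

\section{Introduction}

S.~Artemov and T.~Protopopescu \cite{AP} introduced \IEL\ as a logic of intuitionistic
knowledge. It adds a modality $K$ to the propositional language and can be axiomatized by
\begin{itemize}
\item the intuitionistic propositional axioms,
\item distribution: $K(A\to B)\to(KA\to KB)$,
\item co-reflection: $A\to KA$,
\item consistency: $\neg K\bot$,
\end{itemize}
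with Modus Ponens as the only rule. The formula $KA$ says that $A$ has been verified.
Proofs count as verifications and a contradiction cannot be verified. A verification need
not supply a proof, so $KA\to A$ is not assumed.

Krupski and Yatmanov \cite{KY} gave four sequent calculi for this logic: \Gz\ with cut,
and \Gm, \Gl, \Gp\ without it. They proved that all four are equivalent to \IEL\ and
that the five derivability problems are \PS-complete. Their proof starts with
depth-preserving weakening, inversion, contraction and $K$-elimination for \Gm, which has
no structural rules. Cuts are then removed by a double induction. For the space bound,
seven auxiliary rules are added and derivations are transformed twice, first into
monotone ones and then into ones without repeated formulas.

Other approaches have appeared since. Su and Sano \cite{SS} proved cut elimination
semantically, and Hagemeier and Kirst \cite{HK} mechanized such a proof together with a
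decision procedure. There an antecedent is enlarged to a saturated set. This suits
calculi in which formulas can be reused; to reach \Gm\ one still needs the contraction
lemma and the inversions behind it. Fiorino \cite{Fi} designed other calculi for \IEL,
whose derivations have linear depth. For the logic without consistency, Ferrari,
Fiorentini and Giardini \cite{FFG} use a terminating calculus paired with a refutation
calculus.

In this paper we prove the theorem of \cite{KY} without first proving any structural
property of \Gm. We take an antecedent of \emph{least size} in place of a maximal one.
Such antecedents provide a countermodel, so \Gm\ derives every valid sequent
(Section~\ref{S:cut}). As \Gm\ is the weakest of the systems (Section~\ref{S:calc}) and
all of them are sound (Section~\ref{S:sound}), they are equivalent. Completeness also
replaces the two transformations of derivations: the search may keep every formula it
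has met, because this does not affect validity (Section~\ref{S:compl}). Apart from the
Kripke semantics of intuitionistic logic, the only result used in these sections is
Statman's lower bound \cite{St}. The argument is semantic and does not give the
depth-preserving lemmas or the cut-reduction steps of \cite{KY}.

The tools have well-known sources. The models are those of \cite{AP}, and splitting the
truth lemma into two implications is usual in semantic cut elimination after Sch\"utte.
The closure that orders our antecedents is used for intuitionistic logic by Fiorentini
and Ferrari \cite{FF}, whose countermodels also come from antecedents without
conjunctions and disjunctions. Keeping all formulas during the search goes back to Kleene
\cite{Kl}, and we count the sequents on a branch as in \cite{KY}.

Section~\ref{S:S4} is a shortcut for the upper bound that involves no proof search. It
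reduces \IEL\ to \Sfour, where Ladner's theorem \cite{La} applies. The rest of the paper
does not depend on it.

\section{Sequent formulations of \IEL}\label{S:calc}

The connectives are $\bot,\wedge,\vee,\to,K$, and $\neg A$ abbreviates $A\to\bot$. In a
sequent $\Gamma\To F$ the antecedent $\Gamma$ is a finite multiset. Its \emph{size} is
the total length of its members, and $\set(\Gamma)$ is the set of these members. We write
$K(\Gamma)$ for the result of prefixing $K$ to each member. If $K(\Delta)$ is the part of
$\Gamma$ formed by all members of the form $KB$, we put $\Gamma^+=\Gamma,\Delta$.

The calculus \Gm\ has the axioms $\Gamma,P\To P$, where $P$ is a variable or $\bot$, and
the following rules.
$$
\begin{array}{c@{\qquad}c}
\dfrac{\Gamma,A,B\To F}{\Gamma,A\wedge B\To F}\,({\wedge}{\To}) &
\dfrac{\Gamma\To A\quad \Gamma\To B}{\Gamma\To A\wedge B}\,({\To}{\wedge})\\[14pt]
\dfrac{\Gamma,A\To F\quad\Gamma,B\To F}{\Gamma,A\vee B\To F}\,({\vee}{\To}) &
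\dfrac{\Gamma\To A_i}{\Gamma\To A_1\vee A_2}\,({\To}{\vee})\\[14pt]
\dfrac{\Gamma,A\to B\To A\quad\Gamma,B\To F}{\Gamma,A\to B\To F}\,({\to}{\To}) &
\dfrac{\Gamma,A\To B}{\Gamma\To A\to B}\,({\To}{\to})\\[14pt]
\dfrac{\Gamma^+\To A}{\Gamma\To KA}\,(KI_1) &
\dfrac{\Gamma\To K\bot}{\Gamma\To F}\,(U)
\end{array}
$$
From now on, $\Gamma\vdash F$ means that $\Gamma\To F$ is derivable in \Gm.

The other three calculi of \cite{KY} involve the rules
$$
\begin{array}{c@{\qquad}c}
\dfrac{\Gamma,\Delta,\Delta\To F}{\Gamma,\Delta\To F}\,(C) &
\dfrac{\Gamma,\Delta\To A}{\Gamma,K(\Delta)\To KA}\,(KI)\\[14pt]
\dfrac{\Delta\To A}{K(\Delta)\To KA}\,(KI_0) &
\dfrac{\Gamma,A,KA\To F}{\Gamma,A\To F}\,(KC).
\end{array}
$$
\begin{itemize}
\item \Gz\ is the usual intuitionistic propositional sequent calculus with cut, in which
weakening and contraction are primitive or derivable, extended by $(KI_0)$, $(KC)$ and
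the axioms $\Gamma,K\bot\To F$.
\item \Gl\ is obtained from \Gm\ by adding $(C)$, replacing $(KI_1)$ with $(KI)$, and
omitting $A\to B$ from the left premise of $({\to}{\To})$.
\item \Gp\ extends \Gm\ by $(C)$ and seven further rules, each of which combines a rule
of \Gm\ with weakenings and contractions. Their exact form is irrelevant here: our proofs
apply to any extension of this kind.
\end{itemize}

\begin{lem}\label{L:weakest}
If $\Gamma\vdash F$, then $\Gamma\To F$ is derivable in \Gp, \Gl\ and \Gz, and \IEL\
proves $\bigwedge\Gamma\to F$.
\end{lem}
\proof The calculus \Gp\ contains \Gm. In the other two we simulate the rules of \Gm.
Write the premise of $(KI_1)$ as $\Gamma,\Delta\To A$, where $K(\Delta)$ is a part of
$\Gamma$.

In \Gl, the rule $(KI_1)$ is $(KI)$ followed by $(C)$. For $({\to}{\To})$, add $A\to B$
to every antecedent in the derivation of the right premise, which all rules of \Gl\
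permit. Then apply the implication rule of \Gl\ and $(C)$.

In \Gz, the propositional rules are derivable as usual, and $(U)$ is a cut with
$K\bot\To F$. For $(KI_1)$, obtain $K(\Gamma),K(\Delta)\To KA$ by $(KI_0)$, weaken it to
$K(\Gamma),\Gamma\To KA$, and remove $K(\Gamma)$ by $(KC)$.

Finally, read the sequents of a \Gz-derivation as implications. In \IEL\ the modal axiom
follows from consistency, $(KC)$ from co-reflection, and $(KI_0)$ from co-reflection and
distribution. The rest is intuitionistic reasoning. \fin

\section{All formulations are sound}\label{S:sound}

A \emph{model} consists of a preordered set $(W,\le)$, an upward closed set of worlds for
each variable, and a relation $R$ on $W$ such that
\begin{itemize}
\item[(M1)] $uRv$ implies $u\le v$;
\item[(M2)] $u\le v$ and $vRw$ imply $uRw$;
\item[(M3)] every world has an $R$-successor.
\end{itemize}
Forcing is defined by the usual intuitionistic clauses, and $u\Vdash KA$ iff $v\Vdash A$
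for all $v$ with $uRv$. By induction, using (M2) for $K$, the forcing of every formula
persists along $\le$. A sequent $\Gamma\To F$ is \emph{valid} if, in every model, each
world that forces all members of $\Gamma$ forces $F$.

\begin{lem}\label{L:sound}
The axioms of the four calculi are valid and their rules preserve validity. The theorems
of \IEL\ are forced at all worlds of all models.
\end{lem}
\proof The propositional and structural cases, including cut, are the usual ones.
Distribution follows from the clause for $K$. By (M3) no world forces $K\bot$, which
covers consistency, $(U)$ and $\Gamma,K\bot\To F$. By (M1) and persistence, a world that
forces $A$ forces $KA$, which covers co-reflection and $(KC)$. For the same reason, if
$u$ forces $\Gamma,K(\Delta)$ and $uRv$, then $v$ forces $\Gamma,\Delta$. This covers
$(KI)$, $(KI_0)$ and $(KI_1)$. \fin

\section{Cut is admissible}\label{S:cut}

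Read upward, a left rule of \Gm\ can remove a formula from the antecedent, so inclusion
is not a suitable order on antecedents. Let $[\Gamma]$ be the least set of formulas that
contains the members of $\Gamma$ and satisfies, for all $A$ and $B$:
\begin{itemize}
\item if $A,B\in[\Gamma]$, then $A\wedge B\in[\Gamma]$;
\item if $B\in[\Gamma]$, then $A\vee B$, $B\vee A$ and $A\to B$ belong to $[\Gamma]$.
\end{itemize}
Write $\Gamma\le\Delta$ if $\set(\Gamma)\subseteq[\Delta]$. This is equivalent to
$[\Gamma]\subseteq[\Delta]$, so $\le$ is a preorder. Two facts are immediate from the
definitions.
\begin{itemize}
\item[(a)] A variable, $\bot$ or a formula $KA$ belongs to $[\Gamma]$ only if it is a
member of $\Gamma$. Hence $\Gamma\le\Delta$ implies $\Gamma^+\le\Delta^+$.
\item[(b)] If a rule of \Gm\ has the antecedent $\Gamma$ in its conclusion and $\Delta$
in a premise, then $\Gamma\le\Delta$.
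\end{itemize}

\begin{defin}\rm
A finite multiset $\Delta$ is \emph{reduced} if none of its members is a conjunction or a
disjunction, $\Delta\nvdash A$ for each member $A\to B$, and $\Delta\nvdash K\bot$.
\end{defin}

\begin{lem}[Least antecedent]\label{L:least}
If $\Gamma\nvdash F$, then $\Delta\nvdash F$ for some reduced $\Delta\ge\Gamma$.
\end{lem}
\proof Among all $\Delta\ge\Gamma$ with $\Delta\nvdash F$ choose one of least size. By
$(U)$ we have $\Delta\nvdash K\bot$. If some member of $\Delta$ is a conjunction or a
disjunction, then the corresponding left rule with conclusion $\Delta\To F$ has an
underivable premise. If $A\to B$ is a member and $\Delta\vdash A$, then the right premise
of $({\to}{\To})$ is underivable. In each case this premise is $\Delta'\To F$, where
$\Delta'$ has smaller size and $\Delta'\ge\Delta$ by (b). This contradicts the choice of
$\Delta$. \fin

Take the reduced multisets as worlds, preordered by $\le$, and put
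$$
\Gamma R\Delta\ \text{ iff }\ \Gamma^+\le\Delta,\qquad\qquad
\Gamma\Vdash p\ \text{ iff }\ p\in\Gamma .
$$
Condition (M1) holds because $\Gamma\le\Gamma^+$. Condition (M2) and the persistence of
variables follow from (a). A reduced $\Gamma$ satisfies $\Gamma\nvdash K\bot$, so
$\Gamma^+\nvdash\bot$ by $(KI_1)$. Therefore $\bot\notin\Gamma$, and Lemma~\ref{L:least}
provides an $R$-successor of $\Gamma$. Thus we have a model.

\begin{lem}[Truth lemma]\label{L:truth}
For every formula $F$ and every reduced $\Gamma$:
\begin{itemize}
\item[\rm(i)] if $F\in[\Gamma]$, then $\Gamma\Vdash F$;
\item[\rm(ii)] if $\Gamma\Vdash F$, then $\Gamma\vdash F$.
\end{itemize}
\end{lem}
\proof We prove both claims for all $\Gamma$ by induction on $F$. For a variable, use (a)
and the axiom. The constant $\bot$ is neither in $[\Gamma]$ nor forced.

Case $F=A\wedge B$ or $F=A\vee B$. (i) Since $F$ is not a member of $\Gamma$, both
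components (respectively, one of them) belong to $[\Gamma]$ and so are forced. (ii) Apply
the induction hypothesis and $({\To}{\wedge})$ or $({\To}{\vee})$.

Case $F=A\to B$. (i) Let $\Delta\ge\Gamma$ be a world that forces $A$. Then
$\Delta\vdash A$, so $F$ is not a member of the reduced multiset $\Delta$. But
$F\in[\Delta]$, hence $B\in[\Delta]$ and $\Delta\Vdash B$. (ii) If $\Gamma\nvdash F$,
then $\Gamma,A\nvdash B$. Lemma~\ref{L:least} gives a world $\Delta\ge(\Gamma,A)$ with
$\Delta\nvdash B$. By the induction hypothesis it forces $A$ but not $B$, so
$\Gamma\nVdash F$.

Case $F=KA$. (i) By (a) we have $A\in\Gamma^+$. So $\Gamma R\Delta$ implies
$A\in[\Delta]$, and then $\Delta\Vdash A$. (ii) If $\Gamma\nvdash F$, then
$\Gamma^+\nvdash A$. Lemma~\ref{L:least} gives a world $\Delta$ with $\Gamma R\Delta$ and
$\Delta\nvdash A$. It does not force $A$, so $\Gamma\nVdash F$. \fin

\begin{theo}\label{T:equiv}
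Each of \Gm, \Gl, \Gp, \Gz\ derives exactly the valid sequents, and $\Gamma\To F$ is
valid iff \IEL\ proves $\bigwedge\Gamma\to F$. In particular, cut, weakening and
contraction are admissible in all four calculi.
\end{theo}
\proof If $\Gamma\nvdash F$, take $\Delta$ from Lemma~\ref{L:least}. By
Lemma~\ref{L:truth} it forces all members of $\Gamma$ but not $F$. Thus \Gm\ derives
every valid sequent. Lemma~\ref{L:weakest} extends this to the other systems, and
Lemma~\ref{L:sound} gives the converse. The three rules are admissible because they
preserve validity. \fin

\section{Complexity of \IEL}\label{S:compl}

We regard a finite set $X$ of formulas as a multiset without repetitions. A \emph{step}
is obtained from an instance of a rule of \Gm\ with conclusion $X\To G$ by replacing each
premise $\Delta\To H$ with
$$
X\cup\set(\Delta)\To H .
$$
A \emph{cumulative derivation} is a finite tree of steps with axioms at its leaves.

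\begin{lem}\label{L:cumul}
A sequent $X\To G$ is valid iff it has a cumulative derivation.
\end{lem}
\proof Part ``if''. By persistence and the forcing clauses, a world that forces the
members of $\Delta$ forces all of $[\Delta]$. In a step we have $X\subseteq[\Delta]$ by
(b), so each new premise is valid iff the original one is. Hence steps preserve validity
by Lemma~\ref{L:sound}.

Part ``only if''. By Theorem~\ref{T:equiv} it suffices to show that if $\Gamma\vdash G$,
then $X\To G$ has a cumulative derivation for every finite $X\supseteq\set(\Gamma)$. Use
induction on the derivation. If $\Gamma\To G$ is an axiom, so is $X\To G$. Otherwise its
last rule applies to $X\To G$ as well, with the same main formula. Each premise of the
resulting step has the same succedent as the corresponding premise of $\Gamma\To G$ and
contains all members of its antecedent. (For $(KI_1)$, note that
$\set(\Gamma^+)\subseteq\set(X^+)$.) So the induction hypothesis applies. \fin

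\begin{lem}\label{L:space}
The set of valid sequents belongs to \PS.
\end{lem}
\proof Given $\Gamma\To F$, let $S$ be the set of all subformulas of $\Gamma,F,K\bot$,
and let $n=|S|$. By Lemma~\ref{L:cumul} we must decide whether $\set(\Gamma)\To F$ has a
cumulative derivation. By inspection of the rules, such a derivation contains only
sequents $X\To G$ with $X\subseteq S$ and $G\in S$.

In a derivation with the fewest nodes no sequent occurs twice on a branch, since the
subtree at the upper occurrence could replace the one at the lower. The antecedents on a
branch form a chain of subsets of $S$, so at most $n+1$ of them are distinct. Hence a
branch contains at most $n(n+1)$ sequents.

Search depth first up to this bound: accept an axiom, and accept another sequent if all
premises of some step are accepted with the bound decreased by one. A sequent is the
conclusion of at most $n+3$ steps, namely one left rule for each member, two right rules
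and $(U)$. Each level of the recursion stores a sequent, the bound and the numbers of the
current step and premise. This takes $O(n)$ bits, so the whole stack takes $O(n^3)$ bits.
The premises of a step are computed from the input in polynomial time. \fin

\com The search also finds a cut-free proof. Repeating it at each node, we can print a
cumulative derivation in polynomial working space. To print a \Gl-derivation, keep a
multiset $\Gamma$ with $\set(\Gamma)=X$. At each step pass upward from $\Gamma\To G$ to
$\Gamma,X\To G$ by $(C)$, and apply the corresponding rule of \Gl\ with $\Gamma$ as an
unchanged context. An antecedent gains at most $n+1$ formulas per step, so the space
remains polynomial.

\begin{theo}\label{T:main}
Derivability is \PS-complete for each of \IEL, \Gz, \Gm, \Gl\ and \Gp.
\end{theo}
\proof The upper bound follows from Theorem~\ref{T:equiv} and Lemma~\ref{L:space}. Every
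intuitionistic Kripke model becomes a model in our sense when $R$ is taken to be $\le$.
So for $F$ without $K$, the sequent $\To F$ is valid iff $F$ is a theorem of
intuitionistic propositional logic. The set of these theorems is \PS-hard \cite{St}, and
Theorem~\ref{T:equiv} transfers this bound to all five systems. \fin

\section{Reduction to \Sfour}\label{S:S4}

The theorems of \Sfour\ are the classical modal formulas that are true at all points of
all preordered Kripke models. Ladner \cite{La} proved that this set belongs to \PS.
Protopopescu \cite{Pr} extended the G\"odel translation to \IEL, with a bimodal extension
of \Sfour\ as the target. We show that a variable $e$ can do the work of the second
modality. Coding a relation by marked auxiliary points is a familiar device in modal
logic (cf.\ \cite{KW}).

For formulas without $e$, let the translation $*$ commute with $\bot,\wedge,\vee$, and
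put
$$
p^*=\Box p,\qquad (A\to B)^*=\Box(A^*\to B^*),\qquad
(KA)^*=\Box(\neg e\to\Box(e\to A^*)).
$$

\begin{theo}\label{T:S4}
A formula $F$ without $e$ is provable in \IEL\ iff \Sfour\ proves
$$
(\Box\Diamond e\wedge\Box\Diamond\neg e)\to F^*.
$$
\end{theo}
\proof The logic \IEL\ is sound and complete for its models (\cite{AP}, or
Theorem~\ref{T:equiv}), so it suffices to convert countermodels in both directions.

Call an \Sfour-model \emph{coloured} if $\Diamond e\wedge\Diamond\neg e$ is true at all
its points. In such a model let $xR_ey$ mean that $e$ is true at $y$ and false at some
$z$ with $x\le z\le y$. Let $p$ be forced where $\Box p$ is true. Then (M1)--(M3) hold
for $R_e$, and $x\Vdash A$ iff $A^*$ is true at $x$, because $*$ spells out the forcing
clauses. If the displayed formula is false at $x$, then the points $y\ge x$ form a
coloured model in which $x\nVdash F$.

Conversely, let $F$ fail in a model $(W,\le,R)$. We put a new point on each $R$-edge. Let
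$W'$ be the disjoint union of $W$ and $R$. Set $s(w)=t(w)=w$ for $w\in W$, and
$s(u,v)=u$, $t(u,v)=v$ for $(u,v)\in R$. Define
$$
x\preceq y\quad\text{iff}\quad x=y\ \text{ or }\ t(x)\le s(y).
$$
By (M1) we always have $s(y)\le t(y)$. Hence $\preceq$ is a preorder, and $t$ maps the
$\preceq$-successors of $x$ onto the $\le$-successors of $t(x)$. Make $e$ true exactly at
the new points, and any other variable $p$ true at $x$ iff $t(x)\Vdash p$.

If $t(x)Rv$, then $x\preceq t(x)\preceq(t(x),v)$. So the model is coloured by (M3), and
$v$ is the image of an $R_e$-successor of $x$. If $xR_e(u,v)$, then $t(x)\le z\le u$ for
some $z\in W$, and $t(x)Rv$ by (M2). Thus $t$ also maps the $R_e$-successors of $x$ onto
the $R$-successors of $t(x)$. By induction on formulas $A$ without $e$, we get
$x\Vdash A$ iff $t(x)\Vdash A$. So $F^*$, and with it the displayed formula, is false at
some point of $W'$. \fin

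\com The translation duplicates no subformula, so its size is linear. Together with
Ladner's theorem it gives a second proof of the upper bound in Theorem~\ref{T:main}.

\end{document}
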